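# THE OPTIMAL CONVERGENCE EXPONENT OF EXTRAGRADIENT SCHEDULES WITH TWO PROPORTIONAL STEP SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the extragradient method whose correction step is a constant multiple $\phi$ of its prediction step, for unconstrained problems in real Hilbert spaces. Let the operator $Q$ be monotone and Lipschitz continuous, with a $\nu$-Hölder derivative, $0<\nu\le1$. We prove that the supremum of the exponents $p$ in worst-case bounds $\|Qx_N\|=O(N^{-p})$, over all ratios $\phi$ and all nonnegative step sizes prescribed in advance, is exactly $(1+\nu)/(2+\nu)$. This value is approached as $\phi\to0$ and is not reached at any fixed ratio. For a Lipschitz derivative it equals $2/3$, while equal step sizes cannot exceed $4/7$. Thus a second step size changes the order of convergence, but the almost $1/N$ rate known for biaffine problems does not extend to this class. For pseudomonotone operators of the same smoothness, an adaptive rule achieves every exponent below $(1+\nu)/(2+\nu)$ at its best iterate.

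2020 *Mathematics Subject Classification.* Primary: 47J25, 65K15; Secondary: 47H05, 90C60.

*Key words and phrases.* Variational inequality, extragradient method, non-monotonic step size, pseudomonotone mapping, lower bound.

## 1. Introduction and preliminaries

Let $\mathcal H$ be a real Hilbert space. A mapping $Q:\mathcal H\to\mathcal H$ is called

1. *monotone* if $\langle Qx-Qy,x-y\rangle\ge0$ for all $x,y$;
2. *pseudomonotone* if $\langle Qx,y-x\rangle\ge0$ implies $\langle Qy,y-x\rangle\ge0$.

We consider the variational inequality whose feasible set is $\mathcal H$, that is, the equation $Qx=0$, and the iteration

$$d_i=x_i-\chi_iQx_i,\qquad x_{i+1}=x_i-\phi\chi_iQd_i,\qquad \chi_i\ge0. \tag{EG}$$

For $\phi=1$ this is the method of Korpelevich [9]. Unequal steps were used for stochastic problems in [7]. Tan and Li [11] introduced the ratio $\phi$ into the subgradient extragradient method [3], together with adaptive non-monotonic step sizes. Without constraints, inertia and anchoring, their algorithms take the form (EG). They observed numerically that changing $\phi$ can speed up convergence. We ask whether $\phi$ can change the *order* of convergence, and how far step sizes alone can go.

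With $\phi=1$ and a constant step, the worst-case residual on monotone Lipschitz problems has order $N^{-1/2}$ [2, 6], even when the derivative is Lipschitz [5]. Anchoring gives the optimal order $N^{-1}$ [13]. Following the acceleration of gradient descent by long steps [1], Wu, Zheng, Cai and Luo [12] studied unconstrained *biaffine* saddle problems. They found that the best exponent is $2/3$ for $\phi=1$, and that it approaches $1$ for suitable constant ratios. They name the extension to nonlinear problems as their most important open question.

For $\nu\in[0,1]$ we use two conditions.

**(C1)** $Q$ is $1$-Lipschitz continuous and has a zero $x^\dagger$ with $\|x_0-x^\dagger\|\le1$.

**(C2)** If $\nu>0$, then $Q$ is Fréchet differentiable and $\|Q'(x)-Q'(y)\|\le\|x-y\|^\nu$ for all $x,y$.

Other known constants reduce to these by scaling. Define

$$\mathcal R_N(\nu,\phi)=\inf_{\chi_0,\dots,\chi_{N-1}\ge0}\ \sup\|Qx_N\|,\qquad p^*(\nu,\phi)=\sup\{p:\mathcal R_N(\nu,\phi)=O(N^{-p})\}.$$

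The inner supremum is over all $\mathcal H$, $x_0$ and monotone $Q$ satisfying (C1) and (C2). Zero steps can simply be skipped. For $0<\phi<2$, put $\kappa_\phi=\frac2\pi\arcsin(\sqrt\phi/2)\in(0,\frac12)$ and

$$\frac1{\underline p}=2-\frac{\nu}{1+\nu}\cdot\frac{1-2\kappa_\phi}{1+5\kappa_\phi},\qquad \frac1{\overline p}=2-\frac{\nu}{1+\nu}\cdot\frac{1-2\kappa_\phi}{1-\kappa_\phi}.$$

We prove that $\underline p\le p^*(\nu,\phi)\le\overline p$, and hence that

$$\sup_{\phi>0}p^*(\nu,\phi)=\lim_{\phi\to0}p^*(\nu,\phi)=\frac{1+\nu}{2+\nu}.$$

For $\nu>0$ we also give an adaptive rule that achieves every exponent below $\underline p$ at its best iterate when $Q$ is only pseudomonotone.

Power-law steps in van der Corput order, the Mellin integral below, and the averaging over frequencies in Lemma 3.1 come from [12]. Using selected long steps to send an iterate into new orthogonal directions is an idea of Ma and Chen [10] for gradient descent. The additional work here is a nonlinear stability estimate with the optimal dependence on the step length, a last-iterate lemma in which errors accumulate only logarithmically, and a smooth worst-case operator.

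The letters $c,C$ denote positive constants independent of $Q$ and of the sizes $n,N$. We write $X\asymp Y$ when $cY\le X\le CY$. Let $\mathbb D=\{\lambda\in\mathbb C:|\lambda|\le1,\ \operatorname{Re}\lambda\ge0\}$. We end this section with two tools.

**Lemma 1.1** ([4]). *If $J$ is linear and monotone with $\|J\|\le1$, then $\|P(J)\|\le(1+\sqrt2)\max_{\partial\mathbb D}|P|$ for every real polynomial $P$.*

This is the Crouzeix–Palencia theorem together with the maximum principle, since the numerical range of the complexification of $J$ lies in $\mathbb D$.

For linear $Q$, one step of (EG) is multiplication by $q(\chi_iQ)$, where $q(z)=1-\phi z+\phi z^2$. For $0<\phi<2$, set $\theta=\arccos(\sqrt\phi/2)$ and $\gamma_\phi=\pi/(2\theta)=1/(1-\kappa_\phi)\in(1,2)$.

**Lemma 1.2.** *The function $\log|q(\mathrm it)|$ is negative on an interval $(0,t_0)$, where it has order $-t^2$ near $0$, and is positive on $(t_0,\infty)$. Moreover $|q(\mathrm it)|\ge\sin2\theta$. The integral*
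$$\int_0^\infty\log|q(\mathrm it)|\,t^{-1-\gamma}\,dt$$
*vanishes for $\gamma=\gamma_\phi$ and is negative for $\gamma_\phi<\gamma<2$.*

*Proof.* We have $|q(\mathrm it)|^2=1-\phi(2-\phi)t^2+\phi^2t^4=|1+\phi t^2e^{2\mathrm i\theta}|^2$, which gives the first assertions. The classical formula $\int_0^\infty\log(1+zu)u^{-1-s}du=\pi z^s/(s\sin\pi s)$, valid for $0<s<1$ and $|\arg z|<\pi$, shows that the integral equals $\pi\phi^{\gamma/2}\cos(\gamma\theta)/(\gamma\sin(\pi\gamma/2))$. □

## 2. Main results

Throughout this section, $0<\phi<2$.

### 2.1. A periodic step size sequence

Fix $\gamma\in(\gamma_\phi,2)$. Let $n$ be a large power of two, and put $m=n^{1/\gamma}$ and $L=\log n$. If $i\equiv\sum_jb_j2^j\pmod n$ is the binary expansion of the residue of $i$, let $u_i=\sum_jb_j2^{-j-1}$. For constants $h\in(0,1/2]$ and $A\ge1$ chosen below, define

$$\chi_i=hu_i^{-1/\gamma}\ \text{ if } u_i\ge A/n,\qquad \chi_i=0\ \text{ otherwise}. \tag{2.1}$$

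Put $a_i=\gcd(i,n)$. Since $u_i\ge1/(2a_i)$ whenever $u_i\ne0$, we have

$$\chi_i\le a_i^{1/\gamma},\qquad \sum_{i=0}^{n-1}\chi_i\asymp n,\qquad \sum_{i=0}^{n-1}\chi_i^2\asymp m^2.$$

Let $\hat q(z)=\max\{|q(z)|,\sin2\theta\}$, so that $\hat q(z)\asymp(1+|z|)^2$.

**Lemma 2.1.** *There are $h$ and $A$ such that, for large $n$, every $\lambda\in\partial\mathbb D$ and every interval $I$ of integers,*

$$\prod_{i\in I}\hat q(\chi_i\lambda)\le C\big(1+|\lambda|\max_I\chi_i\big)^2e^{-c\min\{|I|,n\}|\lambda|^\gamma}. \tag{2.2}$$

*If $|I|=n$, the product is at most $\exp(-c\min\{|m\lambda|^2,|m\lambda|^\gamma\})$.*

*Proof.* Put $G=\log\hat q$ and $T=h(n/A)^{1/\gamma}$. Let $f(u)=G(hu^{-1/\gamma}\lambda)$ on $[A/n,1]$ and $f=0$ on $[0,A/n)$. We first show that, for small $h$ and large $T$,

$$\int_0^1f=\gamma h^\gamma\int_h^TG(t\lambda)t^{-1-\gamma}dt\le-c|\lambda|^\gamma\min\{T|\lambda|,1\}^{2-\gamma}, \tag{2.3}$$

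with $c$ independent of $A$.

By Lemma 1.2, $\Psi(s):=-\int_0^sG(\mathrm it)t^{-1-\gamma}dt\asymp\min\{s,1\}^{2-\gamma}$. For imaginary $\lambda$, the second integral in (2.3) equals $|\lambda|^\gamma(\Psi(h|\lambda|)-\Psi(T|\lambda|))$, which gives the claim. For $|\lambda|=1$ and large $T$, that integral is at most

$$\int_h^\infty G(t\lambda)t^{-1-\gamma}dt=-\phi\operatorname{Re}\lambda\int_h^1t^{-\gamma}dt+\Phi(\lambda)+O(h^{2-\gamma}),$$

where $\Phi$ is continuous and $\Phi(\pm\mathrm i)<0$. Since $\gamma>1$, this is uniformly negative for small $h$. We fix such an $h$.

For $t\ge h$ and $\lambda\in\partial\mathbb D$, direct calculation gives

$$|G(t\lambda)|\le C\log(1+|t\lambda|^2),\qquad |\partial_tG(t\lambda)|\le\frac{Ct|\lambda|^2}{1+|t\lambda|^2}\quad\text{a.e.} \tag{2.4}$$

Over one period, $u_i$ runs through $0,1/n,\dots,1-1/n$. With $x=T|\lambda|$, it follows that

$$\sum_{i=0}^{n-1}f(u_i)\le n\int_0^1f+\operatorname{Var}f\le-cA\min\{x^2,x^\gamma\}+C\log(1+x^2).$$

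Fixing $A$ large proves the last assertion. Removing full periods then reduces (2.2) to the case $|I|\le n$.

Let $b$ be the power of two with $|I|\le b<2|I|$, and put $y=|I||\lambda|^\gamma$. Membership of $u_i$ in a dyadic interval of length $2^{-j}\ge1/n$ specifies a residue class of $i$ modulo $2^j$. Decomposing $[0,s)$ into dyadic intervals gives

$$\big|\#\{i\in I:u_i<s\}-|I|s\big|\le C\log(2+bs).$$

At most one $i\in I$ has $u_i<1/b$, and it accounts for the polynomial factor in (2.2). Integration by parts bounds the sum of $f(u_i)$ over the other indices by

$$|I|\int_0^1f+|I|\int_0^{1/b}|f|+C|f(1/b)|+C\int_{1/b}^1\log(2+bs)\,|df(s)|.$$

The first term is at most $C-cy$ by (2.3). By (2.4), the next two terms and the contribution of the jump at $A/n$ are $O(\log(2+y))$. Away from that jump, $|df|\le C\min\{1,(y/(bs))^{2/\gamma}\}\,ds/s$, which contributes $O(\log^2(2+y))$. This proves (2.2). □

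For $j<i$, put $P_{ij}(\lambda)=\prod_{j<l<i}q(\chi_l\lambda)$. Define $k_{ij}=1$ if $i-j>n$, and otherwise

$$k_{ij}=1+\frac{a_i+a_j}{i-j}+\sum_{j<l<i}\frac{a_l^2}{(i-l)(l-j)}.$$

Let $\chi_l$ be the largest step in $[j,i]$ and let $t=\min\{i-j,n\}$. By (2.2),

$$(1+\chi_i|\lambda|)(1+\chi_j|\lambda|)|P_{ij}(\lambda)|\le\frac{C(1+\chi_l|\lambda|)^2e^{-ct|\lambda|^\gamma}}{(1+\chi_i|\lambda|)(1+\chi_j|\lambda|)}.$$

The right side is at most $C(1+a_l/t)$ if $l\in\{i,j\}$, and at most $C(1+a_l/t)^2$ otherwise. Thus, for $J$ as in Lemma 1.1,

$$\|(\chi_iJ)^\alpha P_{ij}(J)(\chi_jJ)^{\alpha'}\|\le Ck_{ij},\qquad\alpha,\alpha'\in\{0,1\}. \tag{2.5}$$

For a sequence $\xi$, write $(\Gamma\xi)_i=\sum_{j=i-n}^{i-1}a_j\xi_j/(i-j)$. Let $w=\Gamma\mathbf 1$. This sequence is $n$-periodic and $w_i\ge1$.

**Lemma 2.2.** *We have $w_0\le CL^2$ and $\sum_{i=0}^{n-1}a_iw_i\le CnL^3$. If $W\ge n$ and $0\le i\le W$, then*
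$$\sum_{0\le j<i}k_{ij}a_jw_j\le CWL^5w_i.$$

*Proof.* If $a_j\le a_l$, then $a_j$ divides $j-l$. Grouping the indices by the value of $a_j$, we obtain for each $l$

$$\sum_{0<|j-l|\le3n,\ a_j\le a_l}\frac{a_j}{|j-l|}\le CL^2. \tag{2.6}$$

This bounds $w_0$. On an interval of length $3n$ we have $\sum a_l\le CnL$. Summing first over the index with the smaller value of $a$ gives $\sum_{l<j}a_la_j/(j-l)\le CnL^3$, and hence the second assertion.

On the same interval,

$$\sum_{l<j<i}\frac{a_la_ja_i}{(j-l)(i-j)}\le CnL^5.$$

Indeed, sum first over the index with the smallest value of $a$, using (2.6). When that index is $j$, first write $\frac1{(j-l)(i-j)}=\frac1{i-l}\big(\frac1{j-l}+\frac1{i-j}\big)$. In every case a sum over pairs remains. Therefore $a_i(\Gamma w)_i\le CnL^5$.

The sum in the lemma is at most $CWL^3+a_i(\Gamma w)_i+\Gamma(aw)_i+\Gamma(a\,\Gamma w)_i$, and each term has the required bound. □

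### 2.2. An adaptive method for pseudomonotone operators

Fix $\nu\in(0,1]$ and $0<p<\underline p$. Choose $\gamma>\gamma_\phi$ and $\eta>0$ so that

$$\kappa=1-\frac1\gamma,\qquad\tau=\frac{1+\nu}{\nu}(1+5\kappa+4\eta)\qquad\text{satisfy}\qquad2-\frac{1-2\kappa}{\tau}\le\frac1p.$$

Put $\epsilon_n=n^{-\tau}$ and $r=\lceil n^{4\kappa+2\eta}\rceil$. Then $m=n^{1-\kappa}$ and

$$\frac n{(m\epsilon_n)^2}\le\epsilon_n^{-1/p},\qquad rm^2\epsilon_n^2\asymp\epsilon_n^\beta,\qquad\beta:=2-\frac{2+2\kappa+2\eta}\tau\in(1,2). \tag{2.7}$$

When (2.1) is run from a point $z_0$, we write $z_k=x_{kn}$. The next lemma shows that, after $r$ periods, the iterates move almost along a straight line within each period.

**Lemma 2.3.** *Let $Q$ be pseudomonotone and $1$-Lipschitz, and let (C2) hold. Let $B\ge2$ be an integer, let $n$ be large in terms of $B$, and suppose $\|Qz_0\|\le\epsilon\le B\epsilon_n$. The following bounds hold with constants independent of $B$. Sums are over $kn\le i<(k+1)n$.*

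1. *For $k\le Br$: $\ \|Qz_k\|\le C_1\epsilon$ and $\|z_k-z_0\|\le\epsilon^{1/2}$.*
2. *For $k<Br$: $\ \sum\chi_i^2(\|Qx_i\|^2+\|Qd_i\|^2)\le Cm^2\epsilon^2$.*
3. *For $r\le k<Br$: $\ \sum\chi_i(\|Qx_i-Qz_k\|+\|Qd_i-Qz_k\|)\le Cn^{-\eta}m\epsilon$.*

*Proof.* We may assume $\epsilon>0$. Put $W=Brn$, $\varrho=\epsilon^{1/(1+\nu)}$, $\Delta=\varrho^\nu$ and $\sigma=\Delta WL^5$. For large $n$,

$$\sigma L^3\le n^{-\kappa-\eta},\qquad \epsilon WL^3\le\sigma\varrho. \tag{2.8}$$

We begin with a quantitative form of the first-order test for pseudomonotonicity [8]. For a unit vector $y$, let $\psi(t)=\langle Q(z_0+ty),y\rangle$. Then $|\psi(\pm\varrho)\mp\varrho\psi'(0)|\le2\epsilon=2\varrho\Delta$. If $\psi'(0)<-2\Delta$, then $\psi(-\varrho)>0>\psi(\varrho)$, which contradicts pseudomonotonicity. Hence
$$J=\frac{Q'(z_0)+2\Delta I}{1+2\Delta}$$
is monotone and $\|J\|\le1$. On the ball of radius $\varrho$ about $z_0$ we have $\|Q'-J\|\le5\Delta$.

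Write $f_i=Qx_i$ and $g_i=Qd_i$. Their linear counterparts are
$$\bar f_i=\prod_{0\le j<i}q(\chi_jJ)f_0,\qquad\bar g_i=(I-\chi_iJ)\bar f_i.$$
Every step in $[0,i]$ is at most $\min\{i,n\}^{1/\gamma}$, since $\chi_0=0$. Lemmas 1.1 and 2.1 therefore give

$$\|\bar f_i\|+\|\bar g_i\|\le C_0\epsilon\quad(i\ge0),\qquad\|J\bar f_i\|+\|J\bar g_i\|\le\frac{C\epsilon}{m\sqrt r}\quad(i\ge rn). \tag{2.9}$$

For the second bound, factor out $r$ full periods.

As long as the points remain in the ball,

$$g_j=(I-\chi_jJ)f_j+b_j,\qquad f_{j+1}=f_j-\phi\chi_jJg_j+b_j',$$

where $\|b_j\|\le5\Delta\chi_j\|f_j\|$ and $\|b'_j\|\le10\Delta\chi_j\|g_j\|$. Consequently,

$$f_i-\bar f_i=\sum_{j<i}P_{ij}(J)(b_j'-\phi\chi_jJb_j),\qquad g_i-\bar g_i=(I-\chi_iJ)(f_i-\bar f_i)+b_i.$$

We prove by induction that $\|f_i\|,\|g_i\|\le2C_0\epsilon w_i$ for $i\le W$. Suppose this holds at earlier indices. By Lemma 2.2, the points up to $x_i$ lie within $C\epsilon WL^3=o(\varrho)$ of $z_0$. By (2.5) and Lemma 2.2,
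$$\|f_i-\bar f_i\|+\|\chi_iJ(f_i-\bar f_i)\|\le C\sigma\epsilon w_i.$$
This bounds $f_i$ and places $d_i$ in the ball. Since $\Delta\chi_i\le\sigma$, we obtain

$$\|f_i-\bar f_i\|+\|g_i-\bar g_i\|\le C\sigma\epsilon w_i, \tag{2.10}$$

which closes the induction.

Assertion 1 follows because $w_{kn}\le CL^2$ and $\varrho\le\epsilon^{1/2}$. By (2.8) and Lemma 2.2, the errors (2.10), weighted by $\chi_i$ and summed over a period, total at most $C\sigma\epsilon nL^3\le Cn^{-\eta}m\epsilon$. Together with (2.9), this gives assertion 2. For $k\ge r$, (2.9) shows that $\bar f_i$ and $\bar g_i$ differ from $\bar f_{kn}$ by at most $Cn\epsilon/(m\sqrt r)\le Cn^{-\kappa-\eta}\epsilon$ during period $k$. This gives assertion 3. □

**Lemma 2.4.** *Apply one step of (EG), with the same $\chi$, to $x$ and to $x'$. Assume that $Q$ is monotone, or that $Q$ is pseudomonotone and $Qx'=0$. Put $f=Qx-Qx'$ and $g=Qd-Qd'$. For every $v\in\mathcal H$,*

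$$\|x_+-x'_+\|^2\le\|x-x'\|^2-c\chi^2\|v\|^2+C\chi^2(\|f-v\|^2+\|g-v\|^2).$$

*Proof.* In both cases $\langle g,d-d'\rangle\ge0$. Since $x-x'=d-d'+\chi f$, the left side is at most $\|x-x'\|^2-\phi\chi^2(2\langle g,f\rangle-\phi\|g\|^2)$. Expand about $f=g=v$, and use $\phi<2$ and Young's inequality. □

Taking $x'=x^\dagger$ and $v=Qx$, we find $\bar\chi\in(0,1/2]$, depending only on $\phi$, such that under (C1)

$$\|x_+-x^\dagger\|^2\le\|x-x^\dagger\|^2-c\chi^2\|Qx\|^2\qquad(0\le\chi\le\bar\chi). \tag{2.11}$$

---

**Algorithm 2.1**

**Initialization:** Fix a large integer $B$, and then a large power of two $n_0$.

**Step 1.** At the current point, compute $\epsilon=\|Qx\|$. Stop if $\epsilon=0$.

**Step 2.** If $\epsilon>\epsilon_{n_0}$, take one step of (EG) with $\chi=\bar\chi$ and return to Step 1.

**Step 3.** Otherwise, let $n$ be the largest power of two with $\epsilon\le\epsilon_n$. Run (2.1) for $Br$ periods, stopping early at the first $k$ with $\|Qz_k\|\le\epsilon/2$. Return to Step 1.

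---

**Theorem 2.5.** *Let $0<\phi<2$, $0<\nu\le1$ and $0<p<\underline p$. Let $Q$ be pseudomonotone and satisfy (C1) and (C2). For every $\varepsilon\in(0,1)$, Algorithm 2.1 reaches a point with $\|Qx\|\le\varepsilon$ within $C\varepsilon^{-1/p}$ steps. The parameters and $C$ depend only on $\phi,\nu,p$.*

*Proof.* Consider an execution of Step 3 that lasts $k$ periods. Here $\epsilon\asymp\epsilon_n$. Apply Lemma 2.4 with $x'=x^\dagger$, taking $v=0$ in the first $r$ periods and $v=Qz_j$ in each later period $j$. In those later periods $\|Qz_j\|>\epsilon/2$. Lemma 2.3 and (2.7) yield

$$\|z_k-x^\dagger\|^2\le\|z_0-x^\dagger\|^2+C_2\epsilon^\beta-c_2\frac{(k-r)_+}{r}\epsilon^\beta,$$

with $c_2,C_2$ independent of $B$. Define

$$V(x)=\|x-x^\dagger\|^2+(2C_2+2)\min\{\|Qx\|,\epsilon_{n_0}\}^\beta.$$

If the residual is halved, then $V$ decreases by at least $\epsilon^\beta$. Otherwise $k=Br$ and $\|Qz_k\|\le C_1\epsilon$, so the same decrease holds when $B$ is large. The number of steps per unit decrease of $V$ is thus at most $Brn\epsilon^{-\beta}\le C\epsilon^{-1/p}$.

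In Step 2, the second term of $V$ cannot increase, and the first decreases by a fixed positive amount by (2.11). Since $V\ge0$ and $V(x_0)\le C$, the result follows. □

### 2.3. A prescribed schedule for monotone operators

A prescribed schedule cannot react to an increase of the residual. We therefore need to control the residual over very many periods.

**Lemma 2.6.** *Let $z_0,\dots,z_{K+1}$ have diameter at most $R$, and put $\delta_k=z_{k+1}-z_k$. Suppose that $0<\vartheta\le1/2$, $E\ge0$ and*

$$\|z_{k+1}-z_{j+1}\|^2\le\|z_k-z_j\|^2-\vartheta\|\delta_k-\delta_j\|^2+E\qquad(0\le j<k\le K).$$

*Then*

$$\|\delta_K\|^2\le\min\Big\{\|\delta_0\|^2,\frac{2R^2}{1+\vartheta K}\Big\}+\frac{CE}\vartheta\log(K+2).$$

*Proof.* For powers of two $s$ with $k+s\le K+1$, let $U_s(k)=s^{-2}\|z_{k+s}-z_k\|^2$. If $k+2s\le K+1$, sum the hypothesis over the pairs $(j,j+s)$ with $k\le j<k+s$. The Cauchy–Schwarz inequality gives

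$$U_s(k+s)\le U_s(k)-\vartheta s^{-3}\|z_{k+2s}-2z_{k+s}+z_k\|^2+E/s.$$

By the parallelogram law, the squared norm equals $s^2(2U_s(k)+2U_s(k+s)-4U_{2s}(k))$. Hence

$$U_s(k+s)\le(1-\pi_s)U_s(k)+\pi_s\Big(U_{2s}(k)+\frac E{4\vartheta}\Big),\qquad\pi_s=\frac{4\vartheta}{s+2\vartheta}\in\Big[\frac{2\vartheta}s,1\Big]. \tag{2.12}$$

We claim that

$$U_s(k)\le\frac{2R^2}{\vartheta k+s^2}+\frac E{4\vartheta}\log_2\frac{K+1}s.$$

For $k<s$ this follows from $U_s(k)\le R^2/s^2$. It then follows by induction on $k$ from (2.12), because, for $X=\vartheta k+s^2$,

$$\frac{1-\pi_s}X+\frac{\pi_s}{X+3s^2}\le\frac1X-\frac{3\vartheta s}{2X^2}\le\frac1{X+\vartheta s}.$$

Taking $s=1$ proves the bound involving $R$.

For the other bound, put $V_K=\max_{k\le K}\|\delta_k\|^2$. If $K<16$, the hypothesis gives $V_K\le V_0+16E$. Otherwise let $s_*\in[\sqrt K,2\sqrt K)$ be a power of two. Then

$$U_s(k)\le V_{s_*}+E+\frac E{4\vartheta}\log_2\frac{s_*}s\qquad(s\le s_*).$$

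For $s=s_*$, this follows from $U_s(k)\le U_s(0)+kE/s^2$. For $k<s<s_*$, it follows from the triangle inequality. The remaining cases follow from (2.12). Thus $V_K\le V_{s_*}+CE\vartheta^{-1}\log K$. Iterating this inequality completes the proof, since $\log(s_*/4)<\frac12\log(K/4)$. □

**Lemma 2.7.** *Let $Q$ be monotone and satisfy (C1), and let $N\ge2$. The constant step $\chi=c/\sqrt{\log N}$, with $c$ small, gives $\|x_N-x^\dagger\|\le1$ and $\|Qx_N\|\le C\sqrt{(\log N)/N}$.*

*Proof.* The first bound follows from (2.11). Let $V_j=\max_{j\le k\le N}\|Qx_k\|^2$. By Lemma 2.4 with $v=g$, the points $x_j,\dots,x_{k+1}$ satisfy Lemma 2.6 with a constant $\vartheta$, $R=2$ and $E=C\chi^4V_j$. Since $\|Qd_k\|\ge\|Qx_k\|/2$,

$$V_{2j}\le\frac C{\chi^2j}+C\chi^2V_j\log N\le\frac C{\chi^2j}+\frac{V_j}4\qquad(2j\le N).$$

Induction over powers of two gives $V_N\le C/(\chi^2N)$. □

---

**Algorithm 2.2**

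**Initialization:** Fix a large constant $C_3$, and then a large power of two $n_0$.

**Step 1.** Take a fixed number of constant steps, as in Lemma 2.7, to ensure $\|Qx\|\le\epsilon_{n_0}$.

**Step 2.** For $n=n_0,2n_0,4n_0,\dots$, run (2.1) for $r+K$ periods, where $K=\lceil C_3(m\epsilon_n)^{-2}\rceil$. Call this *stage $n$*.

---

**Theorem 2.8.** *Let $0<\phi<2$, $0<\nu\le1$ and $0<p<\underline p$. For every monotone $Q$ satisfying (C1) and (C2), stage $n$ of Algorithm 2.2 ends after at most $C\epsilon_n^{-1/p}$ steps in total, at a point with $\|Qx\|\le\epsilon_{2n}$. In particular, $\mathcal R_N(\nu,\phi)=O(N^{-p})$.*

*Proof.* Suppose stage $n$ starts at $z_0$ with $\|Qz_0\|\le\epsilon_n$ and $\|z_0-x^\dagger\|\le2$. We show by induction that $\|Qz_k\|\le2C_1\epsilon_n$ for $k\le r+K$. For $k\le r$ this is Lemma 2.3.

Let $k>r$. For each $j\in[r,k]$, apply Lemma 2.3 from $z_{j-r}$, with $B\ge2C_1$. The sum in its third assertion, over period $j$, is at most $e:=Cn^{-\eta}m\epsilon_n$. With $S=\phi\sum_{i<n}\chi_i\asymp n$, it follows that

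$$\|z_{j+1}-z_j+SQz_j\|\le2e. \tag{2.13}$$

Compare periods $j,j'\in[r,k]$ step by step, using Lemma 2.4 with $v=Qz_j-Qz_{j'}$. We obtain

$$\|z_{j+1}-z_{j'+1}\|^2\le\|z_j-z_{j'}\|^2-cm^2\|Qz_j-Qz_{j'}\|^2+Ce^2.$$

By (2.13), the points $z_r,\dots,z_{k+1}$ satisfy Lemma 2.6 with $\vartheta=cm^2/n^2$ and $E=Ce^2$.

Comparison with $x^\dagger$ similarly gives $\|z_{j+1}-x^\dagger\|^2\le\|z_j-x^\dagger\|^2+Ce^2$. Hence the distance to $x^\dagger$ has increased during the stage by at most

$$\epsilon_n^{1/2}+Ce\sqrt{K+1}\le\epsilon_n^{1/2}+C\sqrt{C_3}\,n^{-\eta}. \tag{2.14}$$

For large $n_0$, we may therefore take $R=6$. Lemma 2.6 and (2.13) give

$$\|Qz_k\|\le\min\Big\{\|Qz_r\|,\frac C{m\sqrt{k-r}}\Big\}+Cn^{-\eta}\epsilon_n\sqrt{\log(K+2)}.$$

The last term is $o(\epsilon_n)$, which closes the induction. For $k=r+K$, the right side is at most $2^{-\tau}\epsilon_n=\epsilon_{2n}$ if $C_3$ and then $n_0$ are large.

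The sum of (2.14) over all stages is less than $1$ for large $n_0$. Thus the starting hypotheses persist. By (2.7), stage $n$ uses $O(\epsilon_n^{-1/p})$ steps, and these bounds form a geometric series. For a given $N$, stop after the last stage completed within $N$ steps. □

## 3. Worst-case examples

We now show that no prescribed schedule has an exponent above $\overline p$. Fix $\nu\in[0,1]$ and $0<\phi<2$. In this section $\gamma=\gamma_\phi$, so that $\overline p=(1+\nu)/(2+\gamma\nu)\ge1/2$.

Let $p\in(\overline p,1)$ and let $N$ be large. Suppose, for a contradiction, that $\chi_0,\dots,\chi_{N-1}\ge0$ guarantee

$$\|Qx_N\|\le\epsilon:=N^{-p} \tag{3.1}$$

for all monotone $Q$ satisfying (C1) and (C2). Put $L=\log N$, $M=\sum\chi_i^2$ and $S_{il}=\phi\sum_{i\le j<l}\chi_j$.

### 3.1. Linear examples force long steps

**Lemma 3.1.** *We have $M\ge c\epsilon^{-2}$ and $\sum\chi_i\le CN^4$. For all $s$ above a constant $s_0$,*
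$$\sum_{\chi_i\le s}\chi_i^2\le C(Ns^{2-\gamma}+s^2)\log s.$$

*Proof.* Let $P(\lambda)=\prod_iq(\chi_i\lambda)$. Multiplication by $\lambda\in\mathbb D$ on $\mathbb C=\mathbb R^2$ is an admissible operator, so $|\lambda P(\lambda)|\le\epsilon$ on $\mathbb D$.

Since $|q(\mathrm it)|^2\ge1-t^2$, we have $1/4\ge|P(2\mathrm i\epsilon)|^2\ge1-4\epsilon^2M$. Two applications of Markov's polynomial inequality on $[0,1]$ give $2\phi\sum\chi_i=|(\lambda P)''(0)|\le4(2N+1)^4$.

By Lemma 1.2, $G(s):=s^\gamma\int_s^\infty\log|q(\mathrm it)|t^{-1-\gamma}dt\asymp\log(1+s^2)$. Moreover,

$$\sum_i\big(s^\gamma G(\chi_i/s)-G(\chi_i)\big)=\int_{1/s}^1\log|P(\mathrm i\omega)|\,\omega^{-1-\gamma}d\omega\le s^\gamma\log s.$$

Thus $\Sigma=\sum\log(1+\chi_i^2/s^2)$ satisfies $cs^\gamma\Sigma\le s^\gamma\log s+C(\Sigma+2N\log s)$. For large $s$ we get $\Sigma\le C(1+Ns^{-\gamma})\log s$, which proves the last assertion. □

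Call an index $l$ *exposed* if

$$\chi_i\le(1-\phi/8)\chi_l+S_{il}/2\qquad\text{for all }i<l.$$

Along a straight trajectory, the predictor of an exposed step reaches beyond all earlier predictors.

**Lemma 3.2.** *There is $a>0$ such that the set $\mathcal E$ of exposed indices with $a\le\chi_l<2a$ satisfies*

$$|\mathcal E|a^2\ge cM/L,\qquad a\,(a/\sqrt M)^\nu\ge N^c. \tag{3.2}$$

*Proof.* Define $b_0=0$ and $b_{l+1}=(\max\{b_l,\chi_l\}-\phi\chi_l/2)_+$. Then $b_l=\max_{i<l}(\chi_i-S_{il}/2)_+$, so $l$ is exposed exactly when $b_l\le(1-\phi/8)\chi_l$.

If $l$ is exposed, then $b_{l+1}^2\le\chi_l^2$. Otherwise $b_l\ge3\chi_l/4$ and $b_{l+1}\le b_l-3\phi\chi_l/8$, which gives $b_{l+1}^2\le b_l^2-\phi\chi_l^2/4$. Summation shows that exposed steps contribute at least $cM$ to $M$.

Steps below $s_0$ contribute $O(N)=o(M)$. The others lie in $O(L)$ dyadic ranges, one of which gives the first inequality in (3.2). Lemma 3.1 then yields

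$$cN^{2p}\le M\le CL^2(Na^{2-\gamma}+a^2).$$

If $a^2\ge Na^{2-\gamma}$, then $a\ge c\sqrt M/L$, and the second inequality follows. Otherwise $a^{2-\gamma}\ge cN^{2p-1}/L^2$ and
$$a(a/\sqrt M)^\nu\ge ca^{1+\gamma\nu/2}N^{-\nu/2}/L.$$
This is at least $N^c$, because $p>\overline p$ is equivalent to $(2p-1)(2+\gamma\nu)>\nu(2-\gamma)$. □

### 3.2. A nonlinear example punishes long steps

Let $\mathcal K$ be the real Hilbert space of square-integrable complex functions on $[-1,1]$, with inner product $\frac12\operatorname{Re}\int x\bar y\,d\xi$. Multiplication by $\mathrm i\omega\xi$ is a skew operator $\Omega_\omega$ of norm $\omega$.

**Lemma 3.3.** *There are $c_0,c_1\in(0,1)$ with the following property. Let $l$ be exposed, let $k\le l$, and suppose $\omega^2\sum_{i=k}^l\chi_i^2\le c_0$. Run (EG) for $\Omega_\omega$ from the constant function $x_k=1$. Then $\|x_{l+1}\|\le2$, and there are $b>0$ and $w\in\mathcal K$, with $1/2\le\|w\|\le2$, such that*

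$$\langle w,x_i\rangle\le b\ \ (k\le i\le l),\qquad\langle w,d_i\rangle\le b\ \ (k\le i<l),\qquad\langle w,d_l\rangle=b+c_1\omega\chi_l.$$

*Proof.* For small real $t$, $q(\mathrm it)=\exp(-\mathrm i\phi t+O(t^2))$. Hence $1/2\le|x_i(\xi)|\le2$ for $k\le i\le l+1$ if $c_0$ is small. Define $w$ by

$$\langle w,x\rangle=\tfrac12\operatorname{Re}\int_{-1}^1e^{\mathrm i\xi}\,\frac{x(\xi)}{x_l(\xi)}\,d\xi.$$

Write $s(t)=\sin t/t$ and $\varsigma=-s'(1)=\sin1-\cos1$. Then $\langle w,x_l\rangle=s(1)$ and $\langle w,d_l\rangle=s(1)+\varsigma\omega\chi_l$. Set $z=(1-\phi/8)\omega\chi_l$, $b=s(1)+\varsigma z$ and $c_1=\varsigma\phi/8$.

For $i<l$, put $y=\omega S_{il}$. Since $\omega^2\sum_{i\le j<l}\chi_j^2\le C\sqrt{c_0}\min\{y,1\}$, both $\langle w,x_i\rangle$ and $\langle w,d_i\rangle$ have the form

$$s(1+t)+O(\sqrt{c_0}\min\{y,1\}),$$

with $t=y$ and $t=y-\omega\chi_i$, respectively. Because $l$ is exposed, $t\ge y/2-z\ge-1$.

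The function $s$ is concave on $[0,2]$, and $s\le1/2<s(1)-\varsigma$ on $[2,\infty)$. Therefore
$$s(1+t)\le s(1)-\varsigma\min\{t,1\}\le b-\varsigma\min\{y/2,1\}.$$
For small $c_0$, the negative term absorbs the error. □

Fix a smooth nondecreasing function $\psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. The *ramp* with direction $y$, threshold $b\ge0$, width $\delta$ and force $F$ is the mapping

$$x\mapsto F\,\psi\big((\langle y,x\rangle-b)/\delta\big)\,y.$$

It is the gradient of a convex function and vanishes at the origin. If $\|y\|\le5$, its Lipschitz constant is $O(F/\delta)$, and the $\nu$-Hölder constant of its derivative is $O(F/\delta^{1+\nu})$.

**Example 3.4.** Put $\omega_0=\sqrt{c_0/M}$ and $t_0=1$. We choose indices $l_0<\dots<l_{K-1}$ in $\mathcal E$ and amplitudes $t_1,\dots,t_K$ as follows.

*Case 1: $|\mathcal E|<L^{10}$.* Take $K=1$, any $l_0\in\mathcal E$, and $t_1=1+3\epsilon S_{0N}$. Here $M\le CL^{11}a^2$ and $S_{0N}\le2\sqrt{NM}$. Since $p>1/2$, we have $t_1\le N^{-c}a$.

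*Case 2: $|\mathcal E|\ge L^{10}$.* Take $K=\lceil20L\rceil$. Divide $\mathcal E$ into groups of $K$ consecutive elements. By (3.2), some group satisfies

$$\sum_{l_0\le i\le l_{K-1}}\chi_i^2\le\frac{2KM}{|\mathcal E|}\le CL^2a^2. \tag{3.3}$$

For $j\ge1$, set $\omega_j=1/(L^2a)$ and $t_j=2^{j-1}L^2a\omega_0$. Since $a\omega_0\le L^{-5}$, we have $t_1=o(1)$.

In both cases, using Lemma 3.1 in Case 2,

$$t_K\ge1+3\epsilon S_{0N}. \tag{3.4}$$

Let $\mathcal H$ be the orthogonal sum of $K$ copies $\mathcal K_0,\dots,\mathcal K_{K-1}$ of $\mathcal K$ and a space with orthonormal basis $e_0,\dots,e_{K-1},u_K$. For $j<K$, let $u_j$ be the constant function $1$ in $\mathcal K_j$. Apply Lemma 3.3 in $\mathcal K_j$ with $\omega=\omega_j$, $k=l_{j-1}+1$ and $l=l_j$, where $l_{-1}=-1$. This gives $w_j$ and $b_j$.

Take $x_0=u_0$, and let $Q$ be the sum of the following mappings.

- The skew operators $\Omega_{\omega_j}$ on $\mathcal K_j$.
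- For $0\le j<K$, *wall $j$*: the ramp with direction $y_j=w_j-u_{j+1}-4e_j$, threshold $t_jb_j$, width $\delta_j=c_1t_j\omega_ja$ and force $F_j=t_{j+1}/(\phi\chi_{l_j})$.
- The ramp with direction $u_K$, threshold $0$, width $1$ and force $3\epsilon$.
- In Case 2 only, a *brake*: the ramp with direction $w_0$, threshold $b_0+2a\omega_0$, width $a\omega_0$ and force $48\omega_0$.

Then $Q$ is monotone and $Q0=0$. In Case 1, $F_0\le CN^{-c}$ and $L^{-6}\le\delta_0\le1$. In Case 2, each wall and the brake satisfy $F/\delta\le CL^2/a$ and $\delta\ge ca\omega_0$. By (3.2), every ramp has Lipschitz and Hölder constants $O(N^{-c})$. There are $O(L)$ ramps and $\max_j\omega_j=o(1)$. Thus (C1) and (C2) hold for large $N$.

**Theorem 3.5.** *Let $0\le\nu\le1$, $0<\phi<2$ and $p>\overline p$. Then $\mathcal R_N(\nu,\phi)\ge N^{-p}$ for all large $N$.*

*Proof.* We may assume $p<1$. We show that Example 3.4 contradicts (3.1).

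We claim that, through step $l_{K-1}$, wall $j$ vanishes at every query point except $d_{l_j}$, where it has full force. At that step it adds

$$-t_{j+1}y_j=t_{j+1}u_{j+1}+4t_{j+1}e_j-t_{j+1}w_j$$

to the iterate. We argue by induction over the query points.

During the steps $l_{j-1}<i\le l_j$, the $\mathcal K_j$-component is $t_j$ times the trajectory in Lemma 3.3. For $j=0$, the brake is inactive throughout these steps by the choice of its threshold. The components in later spaces and along $e_j,\dots,e_{K-1},u_K$ are zero. Lemma 3.3 gives the claim for wall $j$, and all later walls vanish. It remains to check the earlier walls, which exist only in Case 2.

For $k\ge1$, the space $\mathcal K_k$ receives $t_ku_k$, and later $-t_{k+1}w_k$, which has norm at most $4t_k$. By (3.3), its linear evolution increases norms by a factor of at most $1+o(1)$. Its component therefore has norm at most $6t_k$ at every query point under consideration. For $1\le k<j$, such a point $x$ satisfies

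$$\langle y_k,x\rangle\le12t_k+6t_{k+1}-16t_{k+1}<0.$$

So wall $k$ vanishes.

Now consider wall $0$. After step $l_0$, the $\mathcal K_0$-component has norm at most $3$. It follows (EG) for the monotone mapping $Q_0$ formed by $\Omega_{\omega_0}$ and the brake. While its norm is at most $4$, the predictor has norm at most $5$ and both values of $Q_0$ are $O(\omega_0)$. By Lemma 2.4 with $x'=v=0$, the squared norm grows by $O(\omega_0^2\chi_i^2)$ per step. The total growth is $o(1)$ by (3.3), so the bound $4$ persists.

By (3.3), each prediction or correction changes $\langle w_0,\cdot\rangle$ by $O(La\omega_0)$. If $\langle w_0,d_i\rangle\ge b_0+3a\omega_0$, the brake has full force. In that case $\langle w_0,Q_0d_i\rangle\ge-10\omega_0+12\omega_0>0$, so the step does not increase $\langle w_0,x_i\rangle$. Consequently, $\langle w_0,x\rangle\le b_0+CLa\omega_0$ at every query point. Since $t_1=L^2a\omega_0$,

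$$\langle y_0,x\rangle\le b_0+CLa\omega_0+6t_1-16t_1<b_0.$$

Thus wall $0$ vanishes as well, and the claim is proved.

After step $l_{K-1}$, the coordinate $\langle u_K,x\rangle$ equals $t_K$. For every $x$,

$$\langle u_K,Qx\rangle=3\epsilon\psi(\langle u_K,x\rangle)-F(x),\qquad\langle e_{K-1},Qx\rangle=-4F(x),$$

where $F(x)\ge0$ is the scalar coefficient of the last wall. Whatever happens in the other coordinates, step $i$ decreases $\langle u_K,x\rangle$ by at most $3\epsilon\phi\chi_i$. By (3.4), $\langle u_K,x_N\rangle\ge1$. Hence

$$\|Qx_N\|^2\ge(3\epsilon-F(x_N))^2+16F(x_N)^2\ge\tfrac{144}{17}\epsilon^2>\epsilon^2,$$

which contradicts (3.1). □

**Corollary 3.6.** *For $0\le\nu\le1$ and $0<\phi<2$, we have $\underline p\le p^*(\nu,\phi)\le\overline p$. For $\phi\ge2$, we have $p^*(\nu,\phi)=0$. In particular:*

1. *$\sup_{\phi>0}p^*(\nu,\phi)=\lim_{\phi\to0}p^*(\nu,\phi)=(1+\nu)/(2+\nu)$.*
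2. *If $\nu>0$ and $0<\phi<2$, then $1/2<p^*(\nu,\phi)<(1+\nu)/(2+\nu)$.*
3. *If $\nu>0$, then $p^*(\nu,1/10)>p^*(\nu,\phi)$ for every $\phi\ge1$.*
4. *If $0<\phi<2$, then $p^*(0,\phi)=1/2$.*

*Proof.* Combine Lemma 2.7 with Theorems 2.8 and 3.5. For $\phi\ge2$ we have $|q(\mathrm it)|\ge1$, so the residual never decreases for a planar rotation. For assertion 3, note that $\kappa_{1/10}<1/9$ and $\kappa_1=1/3$, and that $(1-2\kappa)/(1+5\kappa)$ at $\kappa=1/9$ and $(1-2\kappa)/(1-\kappa)$ at $\kappa=1/3$ both equal $1/2$. Both functions are decreasing. □

**Remark 3.7.** For a Lipschitz derivative, the bounds are as follows, with decimals rounded outward.

| $\phi$ | $1.5$ | $1$ | $0.1$ | $0.001$ | $\phi\to0$ |
|---|---|---|---|---|---|
| $p^*(1,\phi)$ | $[0.506,0.538]$ | $[16/31,4/7]$ | $[0.576,0.643]$ | $[0.652,0.665]$ | $2/3$ |

The experiments in [11] favor a correction step that is longer than the prediction step. For the worst-case order of (EG), it should be much shorter.

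## 4. Conclusions

For unconstrained monotone Lipschitz problems with a $\nu$-Hölder derivative, the optimal exponent of prescribed extragradient schedules with a constant step ratio is $(1+\nu)/(2+\nu)$. Approaching it requires two different step sizes. An adaptive rule achieves every smaller exponent at its best iterate for pseudomonotone operators of the same smoothness.

The algorithms use known problem constants, and the guarantee of Algorithm 2.2 holds at the ends of its stages. For $\nu>0$, the exact exponent at a fixed $\phi$ remains undetermined. The lower bound does not cover adaptive steps or ratios that vary with the iteration or the horizon, and the upper bounds do not cover constraints.
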